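# The short-time rate function of the droplet KPZ equation bounds its right tail and its moments at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the KPZ equation in $1+1$ dimensions with droplet initial condition, the centered height $H$ has a polylogarithmic rate function $\Phi$ in the limit $t\to0$. We ask what $\Phi$ says when $t$ is not small. We prove that $\mathbb P(H\ge\eta)\le e^{-\Phi(\eta)/\sqrt t}$ for every $t>0$ and $\eta\ge0$, with no prefactor and no error term. The exponent is exact up to a logarithm of itself, uniformly in $t$ and $\eta$. We also prove that the Legendre transform of $\Phi$ gives the moment of $e^H$ of any real order $n$, at any time, within a factor $e^{|n(n-1)|t/6}$. The constant $1/6$ is optimal. The upper tail bound extends to all concave initial profiles and, with a weaker centering, to general deterministic ones. The moment bounds also apply to the rightmost trapped fermion in the edge scaling limit.

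---

The one-dimensional Kardar-Parisi-Zhang (KPZ) equation [1] describes an interface whose fluctuations are Gaussian at early times and of Tracy-Widom type at late times. In the units of Ref. [2] it reads $\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi$, where $\xi$ is space-time white noise. Its droplet solution is $h=\ln Z$, where

$$\partial_tZ=\partial_x^2Z+\sqrt2\,Z\xi,\qquad Z(0,\cdot)=\delta_0 .$$

With $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, we set

$$X=Z(t,0)/G_t(0),\qquad H=\ln X+t/12 .\tag{1}$$

Then $\mathbb EX=1$, and $H$ is the centered height of [2].

Le Doussal, Majumdar, Rosso and Schehr [2] found that, as $t\to0$, the probability that $H\approx\eta$ behaves as $e^{-\Phi(\eta)/\sqrt t}$. In parametric form their function $\Phi=\Phi_{\rm drop}$ is

$$p=\frac{\mathrm{Li}_{3/2}(y)}{\sqrt{4\pi}}+2\sqrt u,\qquad e^\eta=\frac{\sqrt{4\pi}\,p}{y},\qquad \Phi(\eta)=p-\frac{\mathrm{Li}_{5/2}(y)}{\sqrt{4\pi}}+\frac43u^{3/2}.\tag{2}$$

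Here $u=0$, $y\le1$ on the first branch, and $u>0$, $y=e^{-u}$ on the second. The same function arises as the minimal action of the weak noise theory [3]. The large deviation principle was proved in [4]. Formula (2) was proved in [5], under a technical assumption when $\eta$ is large. Corrections in powers of $\sqrt t$ were computed in [6], and simulations [7] follow (2) closely even at moderate times.

At finite time the right tail has been estimated by other means, with the leading power $\frac43\eta^{3/2}/\sqrt t$ as reference [8–10]. The sharpest of these bounds, due to Ganguly and Hegde [10], hold for $t\ge t_0>0$ and large $\eta/t^{1/3}$. The error in their upper bound is of the order of the square root of the exponent. Bounds for small $t$, with non-sharp constants, appear in [11]. For the Laplace transform of $e^H$, which probes the left tail, Ref. [12] gives a one-sided Jensen bound at all times in terms of the Airy density.

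This leads to a question that does not seem to have been raised. Is $\Phi$ only the first term of an expansion, or does it obey exact inequalities at every time?

In this Letter we show that it does. Let

$$\phi(p)=\max_\eta\,[p\eta-\Phi(\eta)],\qquad \lambda(p)=\phi(p)/p,\qquad\lambda(0)=0 .$$

Write $\|X\|_n=(\mathbb EX^n)^{1/n}$, with $\ln\|X\|_0=\mathbb E\ln X$. Our first result is that, **for every $t>0$ and every real $n$,**

$$\ln\|X\|_n=\lambda\big((n-1)\sqrt t\big)+\theta\,\frac{(n-1)\,t}{6}\qquad\text{for some }\theta=\theta(n,t)\in[0,1].\tag{3}$$

For fixed $n>1$ one has $\theta\to1$ as $t\to\infty$, so $1/6$ cannot be lowered. As an illustration, take the known second moment $\mathbb EX^2=1+\sqrt{\pi t/2}\,e^{t/2}(1+\mathrm{erf}\sqrt{t/2})$. At $t=2$, Eq. (3) says that $0.933\le1.145\le1.266$.

Our second result is that, **for every $t>0$ and $n\ge0$,**

$$\mathbb E\,e^{nH}\le\exp\big(\phi(n\sqrt t)/\sqrt t\big),\tag{4}$$

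and that, **for every $t>0$ and $\eta\ge0$,**

$$\frac{c}{(1+A)^{3}}\,e^{-A}\ \le\ \mathbb P(H\ge\eta)\ \le\ e^{-A},\qquad A=\frac{\Phi(\eta)}{\sqrt t},\tag{5}$$

where $c>0$ is an absolute constant.

Thus $-\ln\mathbb P(H\ge\eta)=A+O(\ln(2+A))$ on the whole quadrant $t>0$, $\eta\ge0$. This one formula covers the Gaussian tail, the short-time large deviations, the Tracy-Widom right tail, the late-time large deviations, and every crossover between them. The shift $t/12$ in (1) is invisible in the limit that defines $\Phi$, yet it is the largest multiple of $t$ for which (4) holds.

Since $\Phi(\eta)=\frac43\eta^{3/2}-\sqrt\eta\ln\eta+O(\sqrt\eta)$, the tail at fixed $t$ eventually exceeds $\exp(-\frac43\eta^{3/2}/\sqrt t)$. The bound of that form quoted at the end of [2] must therefore be read to leading order. It becomes a true inequality when the leading power is replaced by the full function $\Phi$.

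We now describe the mechanism. Complete proofs are in the Supplementary Material.

For integer $n$ the moments evolve as an attractive Bose gas. Its ground state is $\psi_0=\exp(-\frac12\sum_{i<j}|x_i-x_j|)$, with growth rate $n(n^2-1)/12$ [13]. The weak noise theory is the Hartree approximation to this gas, and it gives one side of (3). The Hartree growth rate is $n(n-1)^2/12$, which falls short by $n(n-1)/6$ [14]. Equation (3) says that this late-time deficit bounds the error at all times.

For the other side we use trial states $\psi_0\prod_ig(s,x_i)$. Factoring out $\psi_0$ turns the gas into a diffusion with rank-dependent drifts [15], which suggests working with cumulative distributions. To reach real $n$, let $B$ be an independent two-sided Brownian motion and put

$$B_n(x)=B(x)-n|x|/2 .$$

For integer $n$ one has $\psi_0=\mathbb E\prod_ie^{B_n(x_i)}$, a link that goes back to Parisi [16]. We therefore consider, for any real $n\neq0$,

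$$Y_s=\int Z(s,x)\,g(s,x)\,e^{B_n(x)}\,dx .\tag{6}$$

Let $\rho$ be the normalized integrand in (6), $F$ its distribution function, and $q=-(\ln g)''$. Let $\mathbb E_s$ be the expectation weighted by $Y_s^n/\mathbb EY_s^n$. We prove the exact identity

$$\frac{d}{ds}\ln\|Y_s\|_n=\frac{n^2-1}{12}+\mathbb E_s\Big[\int\rho\,\frac{\partial_sg+g''}{g}+(n-1)\int q\,F(1-F)\Big].\tag{7}$$

For $g=1$ this is a continuum form of the identity of Rains and of Emrah, Janjigian and Seppäläinen [17]. A related Gaussian calculation was used by Gu and Quastel [18] to prove the invariance of Brownian motion.

If $g$ is log-concave, then $\int qF(1-F)$ is a concave functional of $\rho$, so it lies below each of its tangents. We take the tangent at the optimal path of the weak noise theory with coupling $k$, whose distribution function we call $F_*$. We then choose $g$ to cancel the tangent term. This $g$ is explicit in terms of the optimal path, and a maximum principle shows that it is log-concave. Equation (7) becomes

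$$\frac{d}{ds}\ln\|Y_s\|_n=\frac{n^2-1}{12}-\mathbb E_s\int q\,\big[k(F-F_*)^2+(k-n+1)F(1-F)\big].\tag{8}$$

Integrating in time gives a two-parameter family of inequalities,

$$\ln\|X\|_n\le\lambda(k\sqrt t)+\frac{(n^2-1-k^2)\,t}{12}\qquad\text{if }k\ge\max(0,n-1),\tag{9}$$

and the reverse inequality holds if $k\le\min(0,n-1)$. The choice $k=n-1$ completes (3). The choice $k=n$ gives (4), including the shift $t/12$.

The exact solution of the KPZ equation [19] enters in only two places. It identifies the weak noise action with (2). Combined with the stochastic Airy operator [20], as was done for the left tail in [21], it also gives the lower bound in (5).

*Other initial conditions.* Let $Z_\mu$ start from a deterministic positive measure $\mu\neq0$ with $\int e^{-az^2}\mu(dz)<\infty$ for all $a>0$. Put $X_\mu=Z_\mu(t,x)/\mathbb EZ_\mu(t,x)$. Then for all $t>0$, $x\in\mathbb R$ and $\eta\ge0$,

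$$\mathbb P(\ln X_\mu\ge\eta)\le e^{-\Phi(\eta)/\sqrt t}.\tag{10}$$

If $\mu=e^{h_0(z)}dz$ with $h_0$ concave, then (10) holds with $\ln X_\mu+t/12$ in place of $\ln X_\mu$. This includes the flat, half-flat and parabolic profiles. The function $\Phi$ is still the droplet one, and we claim no matching lower bound in these cases.

*Edge fermions.* Take $N$ free fermions in a harmonic trap at temperature $T$, in the limit $N\to\infty$ with $t=N/T^3$ fixed. The scaled position $\Xi=(\mathsf x_{\max}-\sqrt{2N})\sqrt{2N}/T$ of the rightmost one is distributed as $H-\frac12\ln(4\pi t)$ plus an independent Gumbel variable [2,22]. For this limit law and $n<1$, Eq. (3) gives

$$\mathbb Ee^{n\Xi}=\frac{\Gamma(1-n)}{(4\pi t)^{n/2}}\exp\Big[n\lambda\big((n-1)\sqrt t\big)+\frac{nt}{12}+\theta\,\frac{n(n-1)t}{6}\Big],\qquad0\le\theta\le1 .$$

The high temperature approximation thus has an explicit error bound throughout the edge regime.

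In conclusion, the short-time rate function bounds all real moments of the droplet solution at every time, and it determines the right tail up to a polynomial factor. We have not optimized the power $3$ in (5). It remains open whether other geometries obey (3) with their own rate functions. Our construction of a log-concave $g$ from the optimal path uses the narrow wedge.

## References

1. M. Kardar, G. Parisi, Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).
2. P. Le Doussal, S. N. Majumdar, A. Rosso, G. Schehr, arXiv:1603.03302.
3. B. Meerson, E. Katzav, A. Vilenkin, Phys. Rev. Lett. **116**, 070601 (2016); A. Krajenbrink, P. Le Doussal, arXiv:2103.17215.
4. Y. Lin, L.-C. Tsai, arXiv:2009.10787.
5. L.-C. Tsai, arXiv:2204.00614.
6. A. Krajenbrink, P. Le Doussal, S. Prolhac, arXiv:1808.07710.
7. A. K. Hartmann, P. Le Doussal, S. N. Majumdar, A. Rosso, G. Schehr, EPL **121**, 67004 (2018).
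8. I. Corwin, P. Ghosal, *KPZ equation tails for general initial data*, Electron. J. Probab. **25** (2020).
9. S. Das, L.-C. Tsai, *Fractional moments of the stochastic heat equation*, Ann. Inst. H. Poincaré Probab. Stat. **57** (2021).
10. S. Ganguly, M. Hegde, arXiv:2208.08922.
11. S. Das, P. Ghosal, arXiv:2101.00730.
12. A. Krajenbrink, P. Le Doussal, arXiv:1802.08618.
13. J. B. McGuire, J. Math. Phys. **5**, 622 (1964); M. Kardar, Nucl. Phys. B **290**, 582 (1987).
14. F. Calogero, A. Degasperis, Phys. Rev. A **11**, 265 (1975).
15. P. Le Doussal, *Ranked diffusion, delta Bose gas and Burgers equation*, Phys. Rev. E **105** (2022); L.-C. Tsai, *High moments of the SHE in the clustering regimes* (2023).
16. G. Parisi, J. Phys. France **51**, 1595 (1990).
17. E. M. Rains, arXiv:math/0004082; E. Emrah, C. Janjigian, T. Seppäläinen, arXiv:2004.04285.
18. Y. Gu, J. Quastel, arXiv:2409.08465.
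19. G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. **64**, 466 (2011); A. Borodin, V. Gorin, SIGMA **12**, 102 (2016).
20. J. Ramírez, B. Rider, B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).
21. L.-C. Tsai, *Exact lower-tail large deviations of the KPZ equation*, Duke Math. J. **171** (2022).
22. D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, arXiv:1412.1590.
23. T. Alberts, C. Janjigian, F. Rassoul-Agha, T. Seppäläinen, arXiv:2208.11255. For negative moments: G. Moreno Flores, Ann. Probab. **42** (2014); Y. Hu, K. Lê, Ann. Inst. H. Poincaré Probab. Stat. **58** (2022).
24. C. A. Tracy, H. Widom, Commun. Math. Phys. **159**, 151 (1994).
25. H. W. Hethcote, SIAM J. Math. Anal. **1**, 147 (1970).
26. L. Lovász, S. Vempala, Random Struct. Algorithms **30**, 307 (2007).
27. A. Soshnikov, J. Stat. Phys. **100**, 491 (2000); J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, Probab. Surv. **3**, 206 (2006).
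28. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998); D. Plachky, J. Steinebach, Period. Math. Hungar. **6**, 343 (1975).

---

# SUPPLEMENTARY MATERIAL

Sections 1–4 prove (3) and (9) with $\lambda$ replaced by a function $\lambda_*$ defined by a variational problem. Section 5 proves the lower bound in (5). Section 6 shows that $\lambda_*=\lambda$, and Section 7 completes the proofs.

In Sections 1–4 the numbers $t,n,k$ are fixed, constants may depend on them, and primes denote space derivatives.

## 1. The weak noise variational problem

Let $Z(s,x|r,z)$ be the Green's function of the stochastic heat equation, and $\tilde Z=Z/G_{s-r}(x-z)$. We use the following standard facts [23].

- The field $\tilde Z$ is positive and jointly continuous, and it equals $1$ at $s=r$.
- Its one-point law depends only on $s-r$ and has mean $1$.
- For each real $j$, the moment $\mathbb E\tilde Z^j$ is bounded on $0\le s-r\le t$.
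- The processes $Z(t,\cdot\,|0,0)$ and $Z(t,0|0,\cdot)$ have the same law.

We say that $W_\delta\to W$ *with all moments* if the convergence holds in probability and every real moment stays bounded. All moment bounds below come from Jensen's inequality: for $j\ge1$ or $j\le0$, the $j$-th moment of an average is at most the average of the $j$-th moments. We apply it to averages of $\tilde Z$ or of $\tilde Ze^{B_n(x)}$, keeping the heat kernel in the weight. The moments of $\tilde Ze^{B_n(x)}$ are at most $Ce^{C|x|}$.

For $V\in L^2([0,t]\times\mathbb R)$, and a positive functional $W$ of $\xi$ with all real moments finite, put

$$\mathcal E_V=\exp\Big(\tfrac1{\sqrt2}\iint V\xi-\tfrac14\|V\|^2\Big),\qquad W[V]=\mathbb E[W\mathcal E_V].$$

By the chaos expansion, $Z_V:=Z[V]$ is the Dyson series for the fundamental solution of $\partial_s=\partial_x^2+V$.

We have $\|\mathcal E_V\|_{n/(n-1)}=\exp(\|V\|^2/(4(n-1)))$. Hölder's inequality and its reverse form therefore give

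$$\ln W[V]-\frac{\|V\|^2}{4(n-1)}\ \ \begin{cases}\le\ln\|W\|_n,&n>1,\\ \ge\ln\|W\|_n,&n<1.\end{cases}\tag{S1}$$

The case $n=0$ follows by continuity. In particular,

$$C^{-1}G_{s-r}(x-z)\le Z_V(s,x|r,z)\le C\,G_{s-r}(x-z),\tag{S2}$$

uniformly for $V$ in bounded sets.

Define $\lambda_W(0)=\ln\mathbb EW$ and, for $k\ne0$,

$$\lambda_W(k)=\frac1k\sup_V\Big\{k\ln W[V]-\frac14\|V\|^2\Big\}.\tag{S3}$$

By (S1) with $n=1+2k$, the expression in braces is at most $k\ln\|W\|_{1+2k}-\frac18\|V\|^2$. If $V_j\to V$ weakly, then $\mathcal E_{V_j}\to\mathcal E_V$ weakly in $L^2(\mathbb P)$, as one sees by testing against exponentials. So $W[V]$ is weakly continuous on bounded sets, and a maximizer exists. Comparison with $V=0$ shows that it satisfies

$$\|V\|^2\le8k\ln\big(\|W\|_{1+2k}/\|W\|_1\big).\tag{S4}$$

Suppose $W_\delta\to W$ with all moments. By Cauchy-Schwarz and (S1), $\ln W_\delta[V]\to\ln W[V]$ uniformly on bounded sets. Together with (S4), this gives $\lambda_{W_\delta}(k)\to\lambda_W(k)$.

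Finally, the substitution $V(s,x)=t^{-1}V_1(s/t,x/\sqrt t)$ maps $X[V]$ to its analogue at time $1$, and $\|V\|^2=\|V_1\|^2/\sqrt t$. Hence $\lambda_X(k)=\lambda_*(k\sqrt t)$, where the function $\lambda_*$ does not depend on $t$. Now (S1) gives the Hartree bound

$$\ln\|X\|_n\ge\lambda_*\big((n-1)\sqrt t\big)\quad(n>1),\qquad \ln\|X\|_n\le\lambda_*\big((n-1)\sqrt t\big)\quad(n<1).\tag{S5}$$

## 2. Evolution identity for a real number of replicas

Call $g=e^\ell$ *admissible* if $\ell\in C^{1,2}([0,t]\times\mathbb R)$, the functions $\partial_s\ell,\ell',\ell''$ are bounded, and $q=-\ell''\ge0$. Then $\int q\le2\sup|\ell'|$.

We show, for admissible $g$ and $n\ne0$, that (7) holds in integrated form on $[0,t]$, with $Y_0=g(0,0)$.

*Averaging over $B$.* Fix $s$. Let $U>0$ be a deterministic $C^2$ function such that $U,U',U''$ decay faster than every exponential. Define $Y=\int Uge^{B_n}$, $\rho=Uge^{B_n}/Y$ and $F(x)=\int_{-\infty}^x\rho$. Set

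$$K(x)=\mathbb E_B\big[Y^{n-1}e^{B_n(x)}\big].$$

The weight $e^{B_n(x)}$ has mean $e^{-(n-1)|x|/2}$. By the Cameron-Martin formula, it shifts $B(z)$ by $\frac12(|x|+|z|-|x-z|)$. So for any functional $\mathcal F$ that is homogeneous of degree $n-1$,

$$\mathbb E_B\big[e^{B_n(x)}\mathcal F(e^{B_n})\big]=\mathbb E_B\big[\mathcal F\big(e^{B_{n-1}-|x-\cdot|/2}\big)\big].\tag{S6}$$

In particular $K(x)=\mathbb E_BM(x)^{n-1}$, where

$$M(x)=\int U(z)g(z)e^{B_{n-1}(z)}e^{-|x-z|/2}\,dz .$$

The function $M$ is $C^2$. The ratios $M'/M$ and $M''/M$ equal $\frac12-F(x)$ and $\frac14-\rho(x)$, both evaluated on the field $e^{B_{n-1}-|x-\cdot|/2}$. Since $|\ln(M(x)/M(0))|\le|x|/2$ and $M(0)$ has all real moments, we may differentiate under the expectation. Using (S6) backwards, we obtain

$$K'(x)=(n-1)\,\mathbb E_B\big[Y^{n-1}e^{B_n(x)}\big(\tfrac12-F(x)\big)\big],$$

$$K''(x)=(n-1)\,\mathbb E_B\Big[Y^{n-1}e^{B_n(x)}\Big(\tfrac14-\rho(x)+(n-2)\big(\tfrac12-F(x)\big)^2\Big)\Big].$$

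These functions grow at most exponentially, so

$$\int U''gK=\int U\,(g''K+2g'K'+gK'').$$

We also have $\int\rho(\frac12-F)^2=\frac1{12}$ and $\int\rho\,\ell'(1-2F)=\int qF(1-F)$. Since $(n-1)(\frac14+\frac{n-2}{12})=\frac{n^2-1}{12}$, it follows that

$$\mathbb E_B\Big[Y^{n-1}\!\!\int U''ge^{B_n}\Big]=\mathbb E_B\,Y^n\Big[\frac{n^2-1}{12}+\int\rho\frac{g''}g+(n-1)\!\int qF(1-F)-(n-1)\!\int\rho^2\Big].\tag{S7}$$

*Averaging over $\xi$.* The Itô correction cancels the last term of (S7), as follows. Put $\psi=ge^{B_n}$. Let a subscript $a$ denote spatial convolution with a smooth even probability density supported in $[-a,a]$, where $a\le1$. Set $Y^a_s=\int Z_a\psi=\int Z\psi_a$.

Conditionally on $B$, the weak form of the equation for $Z$ makes $Y^a$ a semimartingale. Its drift is $\int(Z_a\partial_s\psi+Z_a''\psi)$, and its quadratic variation has rate $2\int Z^2\psi_a^2$.

Apply Itô's formula to $(Y^a)^n$ on $[s_0,s_1]\subset(0,t]$. All real moments of $Y^a_s$ are bounded uniformly in $a$ and $s$. Moreover $\|Z(s,x)\|_j\le CG_s(x)$ and $\|\psi(s,x)\|_j\le Ce^{C|x|}$ for $j\ge1$. So every term is integrable, and the martingale term has mean zero.

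Now use (S7) with $U=Z_a(s,\cdot)$. This function is independent of $B$. It has the required decay because $\int Ze^{C|x|}dx<\infty$ almost surely for every $C$. We get

$$\Big[\mathbb E(Y^a_s)^n\Big]_{s_0}^{s_1}=n\int_{s_0}^{s_1}\mathbb E\big[(Y^a_s)^nD^a_s\big]ds+n(n-1)\int_{s_0}^{s_1}\mathbb E\Big[(Y^a_s)^{n-2}\!\int\big(Z^2\psi_a^2-Z_a^2\psi^2\big)\Big]ds .$$

Here $D^a_s$ is $\frac{n^2-1}{12}$ plus the bracket in (7), computed with the density $Z_a\psi/Y^a$.

Let $a\to0$. The fields $Z$ and $\psi$ are continuous in $x$ in every $L^j(\mathbb P)$. Hence the last term vanishes, by Hölder's inequality and dominated convergence. The variable $D^a_s$ is bounded by a constant, and it converges in probability because $Z_a\psi/Y^a\to\rho$ in $L^1(\mathbb R)$.

So $\mathbb EY_s^n$ is absolutely continuous and (7) holds. Finally $Y_s\to g(0,0)$ with all moments as $s\to0$. ∎

## 3. Construction of the trial function

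Fix $k\in\mathbb R$ and let $f=f_\delta=\frac1{2\delta}\,\mathrm{sech}^2(x/\delta)$. This approximation of $\delta_0$ satisfies

$$-(\ln f)''=\frac4\delta\,f .\tag{S8}$$

For small $\delta$ we construct an admissible $g=e^\ell$ and distribution functions $F_*(s,\cdot)$ with three properties:

$$\frac{\partial_sg+g''}{g}(s,x)=-k\int q(s,z)\big(1_{x\le z}-F_*(s,z)\big)^2dz,\tag{S9}$$

$$|\ell(t,x)-\ln f(x)|\le C(|x|+\delta),\quad\text{with $C$ independent of $\delta$},\tag{S10}$$

$$\lim_{\delta\to0}\ell(0,0)=\ln G_t(0)+\lambda_*(k\sqrt t)-\frac{k^2t}{12}.\tag{S11}$$

*The optimal path.* Let

$$W_\delta=\iint f(x)Z(t,x|0,z)f(z)\,dx\,dz .$$

Then $W_\delta\to Z(t,0)$ with all moments. Let $V$ be a maximizer in (S3) for $W_\delta$, and take $V=0$ if $k=0$. By (S4), $\|V\|$ is bounded uniformly in $\delta$. Put

$$Q(s,x)=\int Z_V(s,x|0,z)f(z)\,dz,\qquad P(s,x)=\int f(z)Z_V(t,z|s,x)\,dz,\qquad\rho_*=\frac{PQ}{W_\delta[V]} .$$

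Each $\rho_*(s,\cdot)$ is a probability density. Let $F_*$ be its distribution function. The Dyson series shows that the gradient of $W_\delta[V]$ is $PQ$, so the Euler-Lagrange equation is

$$V=2k\rho_* .$$

By (S2), $Q(t,\cdot)$, $P(0,\cdot)$ and $1/W_\delta[V]$ are bounded uniformly in $\delta$. Hence

$$\rho_*(0,\cdot)\le Cf,\qquad\rho_*(t,\cdot)\le Cf,\qquad\text{with $C$ independent of $\delta$}.\tag{S12}$$

Now fix $\delta$. Since $\ln f$ is Lipschitz, (S2) shows that $P$ and $Q$ lie between two positive multiples of $f$. In particular $V$ is bounded. The functions $Q$ and $P$ solve

$$\partial_sQ=Q''+VQ,\qquad-\partial_sP=P''+VP,\qquad Q(0)=P(t)=f,$$

and the datum satisfies $|f^{(j)}|\le C_jf$.

Apply local parabolic estimates on the boxes $[0,t]\times[x_0-1,x_0+1]$. They give Hölder bounds on $P/f(x_0)$ and $Q/f(x_0)$ that are uniform in $x_0$, and hence Hölder bounds on $V$. Iterating the Schauder estimates, $P$ and $Q$ are smooth, and each of their derivatives is $O(f)$.

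Consequently all derivatives of $b=\ln P$ are bounded, and $\rho_*$ and its derivatives decay exponentially. The equations become

$$\partial_sb+b''+b'^2=-2k\rho_*,\qquad\partial_sF_*=\rho_*'-2b'\rho_* .\tag{S13}$$

*Definition of $g$.* Set

$$m(s,x)=\int\big(1_{x\le z}-F_*(s,z)\big)^2dz,\qquad\kappa(s)=-\int_s^t\Big(k\int\rho_*^2+\frac{k^2}{12}\Big),\qquad\ell=b+\frac k2\,m+\kappa .$$

Since $m'=2F_*-1$, we have

$$w:=\ell'=b'+k\big(F_*-\tfrac12\big),\qquad q=-b''-k\rho_* .$$

*Log-concavity.* By (S13),

$$\partial_sw+w''+2b'w'=-2k\rho_*'+k\big(\partial_sF_*+\rho_*'+2b'\rho_*\big)=0 .\tag{S14}$$

So $q=-w'$ is a bounded solution of the backward equation

$$\partial_sq+q''+2b'q'+2b''q=0,$$

whose coefficients are bounded. By (S8) and (S12),

$$q(t,\cdot)\ge\Big(\frac4\delta-C|k|\Big)f\ge0$$

for small $\delta$. The maximum principle gives $q\ge0$ on $[0,t]\times\mathbb R$.

*Proof of (S9).* We must show that

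$$\Theta=\partial_s\ell+\ell''+\ell'^2+k\int q(z)\big(1_{x\le z}-F_*(z)\big)^2dz$$

vanishes. By (S14),

$$\Theta'=2(w-b')w'+kq(2F_*-1)=0,$$

so $\Theta$ equals its average against $\rho_*$. By (S13),

$$\partial_s\ell+\ell''+\ell'^2=\dot\kappa-k\rho_*+\frac k2\partial_sm+kb'(2F_*-1)+k^2\big(F_*-\tfrac12\big)^2 .$$

We have $\int\rho_*\partial_sm=0$, because $\int\rho_*(x)(1_{x\le z}-F_*(z))\,dx=0$ for every $z$. Integration by parts gives $\int\rho_*b'(2F_*-1)=\int b''F_*(1-F_*)$. Therefore

$$\Theta=\dot\kappa-k\int\rho_*^2+\frac{k^2}{12}+k\int(b''+q)F_*(1-F_*) .$$

Since $b''+q=-k\rho_*$, the last term is $-k^2/6$. The definition of $\kappa$ now gives $\Theta=0$. This also shows that $\partial_s\ell$ is bounded, so $g$ is admissible.

*Proof of (S10) and (S11).* We have $0\le m(s,x)\le\int|x-z|\rho_*(s,z)\,dz$. By (S12), this is at most $|x|+C\delta$ at $s=0$ and at $s=t$. This gives (S10), and also

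$$\ell(0,0)=\ln P(0,0)-k\iint\rho_*^2-\frac{k^2t}{12}+O(\delta).$$

Now $P(0,0)=\widehat W_\delta[V]$, where $\widehat W_\delta=\int f(x)Z(t,x)\,dx$ also tends to $Z(t,0)$ with all moments. By Section 1, $\ln P(0,0)=\ln W_\delta[V]+o(1)$. Since $V=2k\rho_*$ is a maximizer,

$$\ln W_\delta[V]-k\iint\rho_*^2=\lambda_{W_\delta}(k)\ \longrightarrow\ \ln G_t(0)+\lambda_*(k\sqrt t).$$

This proves (S11). ∎

## 4. The comparison inequalities

For any density $\rho$ with distribution function $F$,

$$\int\rho(x)\big(1_{x\le z}-F_*(z)\big)^2dx=F(z)\big(1-F(z)\big)+\big(F(z)-F_*(z)\big)^2 .$$

Inserting (S9) in (7) therefore gives (8). Because $q\ge0$, the integral in (8) is nonnegative when $k\ge\max(0,n-1)$. It is nonpositive when $k\le\min(0,n-1)$.

Integrate (8) over $[0,t]$ and let $\delta\to0$. By (S10), $Y_t\to Z(t,0)$ with all moments. By (S11),

$$\ln\|X\|_n-\lambda_*(k\sqrt t)-\frac{(n^2-1-k^2)t}{12}\ \ \begin{cases}\le0,&k\ge\max(0,n-1),\\ \ge0,&k\le\min(0,n-1).\end{cases}\tag{S15}$$

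The case $n=0$ follows by letting $n\downarrow0$ at fixed $k$.

For $k=n-1$ we have $(n^2-1-k^2)/12=(n-1)/6$. Together with (S5), this gives

$$\ln\|X\|_n=\lambda_*\big((n-1)\sqrt t\big)+\theta\,\frac{(n-1)t}6,\qquad0\le\theta\le1 .\tag{S16}$$

## 5. Lower bound on the right tail

From now on $\varepsilon=\sqrt t$ and $\sigma=e^\eta/\sqrt{4\pi}$. In this section all constants are absolute.

*A variational form of $\Phi$.* For $y\le1$ and $u\ge0$, let

$$L(y)=\frac{\mathrm{Li}_{5/2}(y)}{\sqrt{4\pi}}=-\frac1\pi\int_0^\infty\!\sqrt v\,\ln(1-ye^{-v})\,dv,\qquad J_u(\sigma)=\sup_{y\le e^{-u}}\,[y\sigma-L(y)] .$$

The function $L$ is strictly convex. On the first branch of (2), both $\sigma=L'(y)$ and $p=yL'(y)$ increase with $y$.

On the second branch, $p=p(u)=2\sqrt u+e^{-u}L'(e^{-u})$ and $\sigma=e^up(u)$. Both increase with $u$, because $\mathrm{Li}_{1/2}(e^{-u})\le\sqrt{\pi/u}$ implies $p'(u)\ge1/(2\sqrt u)$.

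Differentiating (2) gives $d\Phi=p\,d\eta$. So $\Phi$ is $C^1$ and strictly convex, $\Phi'$ maps onto $\mathbb R$, and $\Phi(0)=\Phi'(0)=0$.

The $u$-derivative of $\frac43u^{3/2}+J_u(\sigma)$ is $2\sqrt u-e^{-u}(\sigma-L'(e^{-u}))_+$. For $u>0$ it has the sign of $e^up(u)-\sigma$. Hence

$$\Phi(\eta)=\min_{u\ge0}\Big[\frac43u^{3/2}+J_u(\sigma)\Big],\tag{S17}$$

and the minimum is attained at the value of $u$ in (2).

*The Airy representation.* Let $a_1>a_2>\cdots$ be the Airy point process and $x_j=e^{t^{1/3}a_j}$. We use three known facts.

(a) For $z\ge0$, one has $\mathbb E\exp(-ze^H/\sqrt{4\pi t})=\mathbb E\prod_j(1+zx_j)^{-1}$ [19]. Equivalently, with independent standard exponential variables $E_j$,

$$e^H/\sqrt{4\pi}\ \overset{\rm law}=\ \varepsilon S,\qquad S=\sum_jE_jx_j .$$

(b) For $r\ge0$, $\mathbb P(a_1\ge r)$ lies between two positive multiples of $(1+r)^{-3/2}e^{-\frac43r^{3/2}}$ [24].

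(c) The $-a_j$ can be realized as the eigenvalues of $-d^2/dx^2+x-\sqrt2\,\omega(x)$ on the half-line, with a Dirichlet condition and white noise $\omega$ [20]. Without noise, $a_j$ becomes the $j$-th zero $\alpha_j$ of the Airy function, and $-(3\pi j/2)^{2/3}\le\alpha_j<0$ [25].

Fix $\eta\ge0$, and let $u$ be as in (2). Define

$$\Lambda_x(y)=-\sum_j\ln(1-yx_j),\qquad I_x=\max_{0\le y<1/x_1}\big[y\sigma/\varepsilon-\Lambda_x(y)\big].$$

*Step 1: conditioning on the Airy points.* We claim that

$$\mathbb P(\varepsilon S\ge\sigma\mid x)\ge c\,(1+I_x)^{-1}e^{-I_x}.\tag{S18}$$

Given $x$, the density of $S$ is log-concave, and so are its exponential tilts. A log-concave density with standard deviation $\tau$ is at least $c/\tau$ within distance $c\tau$ of its mean [26].

Let $y$ be the maximizer in $I_x$. If $y=0$, then $\sigma/\varepsilon$ is at most the conditional mean of $S$, and (S18) follows.

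Otherwise the law tilted by $e^{yS}$ has mean $\sigma/\varepsilon$. Let $\tau$ be its standard deviation. Then

$$\mathbb P(\varepsilon S\ge\sigma\mid x)\ge e^{-I_x}\,\frac c\tau\int_0^{c\tau}e^{-yv}dv\ge\frac{c'e^{-I_x}}{1+y\tau}.$$

With $z_j=yx_j/(1-yx_j)$, we have $(y\tau)^2=\sum_j z_j^2$ and

$$I_x=\sum_j\big[z_j-\ln(1+z_j)\big]\ge\sum_j\frac{z_j^2}{2(1+z_j)}\ge\frac{(y\tau)^2}{2(1+y\tau)} .$$

So $y\tau\le1+2I_x$, which proves (S18).

*Step 2: replacing the Airy points by the Airy zeros.* Put $\bar x_j=e^{t^{1/3}\alpha_j}<1$ and

$$\bar I=\max_{0\le y\le e^{-u}}\big[y\sigma/\varepsilon-\Lambda_{\bar x}(y)\big].$$

Let $y_0$ be the maximizer, and $d_j=(1-y_0\bar x_j)^{-1}$. The sequence $d_j\bar x_j$ is deterministic, decreasing and rapidly decaying.

Let $\chi_j$ be the normalized eigenfunctions of the noiseless operator. Ky Fan's variational principle gives, for every $i$,

$$\sum_{j\le i}(a_j-\alpha_j)\ge\sqrt2\sum_{j\le i}\int\chi_j^2\,\omega .$$

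Summation by parts then gives

$$\sum_jd_j\bar x_j(a_j-\alpha_j)\ge\mathcal G:=\sqrt2\int\chi\,\omega,\qquad\chi=\sum_jd_j\bar x_j\chi_j^2\ge0 .$$

Fix the component of $\omega$ orthogonal to $\chi$. Since $\chi\ge0$, $a_1$ is then a nondecreasing function of the centered Gaussian variable $\mathcal G$. So the event $\Omega=\{x_1\ge e^u,\ \mathcal G\ge0\}$ satisfies

$$\mathbb P(\Omega)\ge\tfrac12\,\mathbb P(x_1\ge e^u)\ge c\,(1+A)^{-1}e^{-\frac43u^{3/2}/\varepsilon}.\tag{S19}$$

Here we used (b) and $\frac43u^{3/2}/\varepsilon\le A$.

On $\Omega$, convexity of the exponential gives $\sum_j d_jx_j\ge\sum_j d_j\bar x_j$. The inequality $\ln v\le v-1$ gives

$$-\ln(1-yx_j)\ge1+\ln d_j-d_j(1-yx_j).$$

Summing over $j$, we get for $0\le y<1/x_1$

$$\Lambda_x(y)\ge\Lambda_{\bar x}(y_0)+(y-y_0)\Lambda_{\bar x}'(y_0).$$

Any such $y$ lies in $[0,e^{-u}]$, so the optimality of $y_0$ gives $(y-y_0)(\sigma/\varepsilon-\Lambda'_{\bar x}(y_0))\le0$. Hence

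$$I_x\le\bar I\quad\text{on }\Omega.\tag{S20}$$

*Step 3: estimating $\bar I$.* By (c) and comparison of the sum with an integral, for $0\le y\le1$,

$$\Lambda_{\bar x}(y)\ge\frac{L(y)}\varepsilon-D(y),\qquad D(y)=-\int_0^1\ln\big(1-ye^{-(3\pi\varepsilon v/2)^{2/3}}\big)dv .$$

We have $D(y)\le\ln2$ for $y\le\frac12$. For all $y\le1$, the inequality $(1-e^{-v})^{-1}\le1+1/v$ gives $D(y)\le C+\frac23\ln_+(1/\varepsilon)$. There are two cases.

- If $\sigma\ge L'(\frac14)$, then $\Phi(\eta)\ge c$, so $1/\varepsilon\le CA$.
- If $\sigma<L'(\frac14)$, then $u=0$. By strict convexity, $y\sigma-L(y)\le J_0(\sigma)-c$ for $y\ge\frac12$. For these $y$, the gain $c/\varepsilon$ absorbs $\ln_+(1/\varepsilon)$.

In both cases

$$\bar I\le J_u(\sigma)/\varepsilon+\tfrac23\ln(1+A)+C .\tag{S21}$$

Combining (S17)–(S21), we obtain

$$\mathbb P(H\ge\eta)\ge c\,(1+A)^{-8/3}e^{-A}.$$

This implies the lower bound in (5). ∎

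## 6. Evaluation of $\lambda_*(p)$

The proof of (2) in [5] is conditional for large $\eta$, so we derive the limit $\varepsilon\to0$ directly.

The number of Airy points above $r$ is distributed as a sum of independent Bernoulli variables. Its mean is $\frac2{3\pi}r_-^{3/2}+O(1)$, where $r_-=\max(-r,0)$, and its variance is $O(\ln(2+|r|))$ [27]. Put

$$\mathcal N(v)=\#\{j:\ln x_j>v\},\qquad\bar{\mathcal N}(v)=\frac{2v_-^{3/2}}{3\pi\varepsilon},\qquad R=\frac12\int|\mathcal N-\bar{\mathcal N}|\,e^{-|v|}dv .$$

For each fixed $\beta>0$, Bennett's inequality gives

$$\mathbb Ee^{\beta|\mathcal N(v)-\bar{\mathcal N}(v)|}\le C_\beta\big(2+|v|\varepsilon^{-2/3}\big)^{C_\beta}.$$

By Jensen's inequality,

$$\varepsilon\ln\mathbb Ee^{\beta R}\to0\qquad\text{for every }\beta>0.\tag{S22}$$

We have $\Lambda_x(y)=\int\frac{ye^v}{1-ye^v}\,\mathcal N(v)\,dv$. The same integral with $\bar{\mathcal N}$ equals $L(y)/\varepsilon$. So for $v_0\ge0$ and $y<e^{-v_0}$,

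$$|\Lambda_x(y)-L(y)/\varepsilon|\le C_{y,v_0}R\qquad\text{on }\{\ln x_1\le v_0\}.\tag{S23}$$

*Right tail.* Let $\eta>0$ and $\delta>0$. Consider the event $i\delta\le(\ln x_1)_+<(i+1)\delta$. On it, apply Chernoff's bound conditionally on $x$, with a fixed $y\in[0,e^{-(i+1)\delta})$. Then use (S23), Hölder's inequality, (S22) and (b), and optimize over $y$. The contribution of this event to $\mathbb P(H\ge\eta)$ is at most

$$\exp\Big(-\frac1\varepsilon\Big[\frac43(i\delta)^{3/2}+J_{(i+1)\delta}(\sigma)-o(1)\Big]\Big).$$

By (b), only a bounded range of $i\delta$ matters. Letting $\delta\to0$ and using (S17), we get $\limsup\varepsilon\ln\mathbb P(H\ge\eta)\le-\Phi(\eta)$. Section 5 gives the matching lower bound.

*Left tail.* Let $y<0$. The region $v>0$ contributes negatively to $\Lambda_x(y)$, so $\Lambda_x(y)\le L(y)/\varepsilon+C_yR$ always. Equation (S23) gives the matching lower bound on $\{x_1\le1\}$, an event of fixed positive probability. With (S22), this yields

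$$\varepsilon\ln\mathbb Ee^{yS}\to L(y)\qquad(y<0).$$

The function $L$ is differentiable and strictly convex, and $L'$ maps $(-\infty,0)$ onto $(0,1/\sqrt{4\pi})$. The one-sided Gärtner-Ellis theorem [28] then gives, for $\eta<0$,

$$\varepsilon\ln\mathbb P(H\le\eta)\to-J_0(\sigma)=-\Phi(\eta).$$

*Identification.* The function $\Phi$ is continuous and strictly monotone on each side of $0$. So the two tail limits amount to a large deviation principle for $H$ with speed $1/\varepsilon$ and rate $\Phi$.

Fix $p\ne0$. Apply (S15) with $n=2p/\varepsilon$ and $k=3p/\varepsilon$. It shows that $\varepsilon\ln\mathbb Ee^{2pH/\varepsilon}$ is bounded above as $\varepsilon\to0$. This is the moment condition in Varadhan's lemma [28], which gives

$$\ln\|X\|_{p/\varepsilon}\to\lambda(p).$$

Since $\|X\|_n$ is monotone in $n$ and $\lambda$ is continuous, also $\ln\|X\|_{1+p/\varepsilon}\to\lambda(p)$. By (S16), the same quantity equals $\lambda_*(p)+O(\varepsilon)$. Hence $\lambda_*=\lambda$. ∎

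## 7. Completion of the proofs and other initial conditions

Since $\lambda_*=\lambda$, Eq. (S15) is (9) and Eq. (S16) is (3). Taking $k=n$ in (9) gives (4).

For $\eta\ge0$, apply Markov's inequality to (4) with $n=\Phi'(\eta)/\sqrt t\ge0$. Since $\Phi$ is convex, this gives the upper bound in (5).

*Optimality of the constants.* The reverse inequality in (9), with $k=0$, gives $\ln\|X\|_n\ge(n^2-1)t/12$ for $n\ge1$. From (2), $\lambda(p)=p^2/12+O(\ln p)$ as $p\to\infty$. So for fixed $n>1$ and $t\to\infty$, we have $\theta\to1$ in (3). In the same limit, the logarithms of the two sides of (4) differ by $O(\ln t)$. Hence $1/6$ cannot be lowered in (3), and the shift $t/12$ cannot be raised to a larger multiple of $t$ in (4).

*General $\mu$.* The variable $X_\mu$ is an average of variables with the law of $X$. So for $n\ge1$, Jensen's inequality and (4) give

$$e^{nt/12}\,\mathbb EX_\mu^n\le e^{\phi(n\sqrt t)/\sqrt t}.\tag{S24}$$

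For $0\le n\le1$ we have $\mathbb EX_\mu^n\le1\le e^{\phi(n\sqrt t)/\sqrt t}$. Markov's inequality now gives (10).

*Concave $h_0$.* It suffices to extend (S24) to $0<n<1$. Equation (9) with $n=1$ gives $\phi(p)\ge p^3/12$ for $p\ge0$. It is therefore enough to prove

$$\mathbb EX_\mu^n\le e^{(n^3-n)t/12},\qquad0<n<1 .\tag{S25}$$

By translation we may take $x=0$. Suppose first that $h_0$ is smooth, with $h_0'$ and $h_0''$ bounded. Let $g(s,\cdot)=G_{t-s}*e^{h_0}$. Convolution preserves log-concavity, so $g$ is admissible. Also $\partial_sg+g''=0$ and $g(0,0)=\mathbb EZ_\mu(t,0)$. Since $n<1$, Eq. (7) gives

$$\mathbb EY_t^n\le g(0,0)^n\,e^{(n^3-n)t/12}.$$

Now replace $B_n$ in $Y_t$ by $\sqrt v\,B-vn|\cdot|/2$, for $0\le v\le1$. Call the result $Y(v)$, and let $\rho_v$ be its normalized integrand. Gaussian integration by parts gives

$$\frac d{dv}\mathbb E_BY(v)^n=\frac{n(1-n)}4\,\mathbb E_B\Big[Y(v)^n\iint|z-z'|\,\rho_v(z)\rho_v(z')\,dz\,dz'\Big]\ge0 .$$

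Thus $\mathbb EY(0)^n\le\mathbb EY_t^n$. By time reversal, $Y(0)=\int Z(t,z)e^{h_0(z)}dz$ has the law of $Z_\mu(t,0)$. This proves (S25) for such $h_0$.

By mollification, (S25) holds for every Lipschitz concave $h_0$. A general concave $h_0$, which may take the value $-\infty$, is almost everywhere the decreasing limit of the Lipschitz concave functions $\sup_{z'}[h_0(z')-j|z-z'|]$ as $j\to\infty$. Dominated convergence gives (S25) in general. ∎
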